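# When Serial Correlation Removes the Curse of Dimensionality: Structure Identification for Time Series Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how to decide which of $p$ explanatory variables in a time series regression are irrelevant, linear or nonlinear. The regression function is smooth and has a bounded eighth moment, but need not be additive or sparse. The errors are independent of the regressors and may be autocorrelated. With serially independent Gaussian regressors, the required sample size exceeds any given power of $p$ once the signal strength is a small enough constant. We show that serial correlation of the regressors can reduce it to $O(\log p)$. For independent Gaussian AR(1) series with a fixed positive coefficient, and $\log^2 n\ll p\le e^{o(n)}$, we obtain the minimax separation rate, with its exact constant over Sobolev classes. The procedure also applies to cross-correlated reversible Gaussian autoregressions with roots bounded below by a positive constant, and to strongly log-concave diffusions. We then characterize the Gaussian VAR(1) dynamics that have this effect. Among standardized autoregressive matrices that are normal and have roots in a given compact set, a logarithmic sample size suffices uniformly if and only if the products of these roots do not enclose the origin. The law of the regressors is either known, or Gaussian with a sparse, well-conditioned precision matrix that is estimated.

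**AMS classifications:** primary 62G08; secondary 62M10, 62C20.

**Key words and phrases:** Partially linear; Structure identification; Serial correlation; Minimax separation; Curse of dimensionality.

## 1 Introduction

A nonparametric regression on many variables can rarely be estimated with useful accuracy. The partially linear model of Engle *et al.* (1986) avoids this difficulty by confining the unknown function to some of the variables. With $\mathbf X_t=(x_{t1},\dots,x_{tp})^T$, it reads

$$y_t=m(\mathbf X_t)+\varepsilon_t,\qquad m(\mathbf x)=\sum_{j\in\mathcal L}\beta_jx_j+g(\mathbf x_{\mathcal N}),\qquad t=1,\dots,n. \tag{1.1}$$

Here $\mathcal L$ and $\mathcal N$ index the linear and the nonlinear variables, and the remaining set $\mathcal O$ indexes the irrelevant ones. For data recorded over time, a common specification of the errors is

$$\varepsilon_t=\gamma_1\varepsilon_{t-1}+\cdots+\gamma_q\varepsilon_{t-q}+\eta_t. \tag{1.2}$$

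Li, Li and You (2014) selected the linear variables and the lags in (1.1)–(1.2) when $p$ is fixed and $\mathcal N$ is a known single variable. They closed by asking how linear variables can be told from nonlinear ones, and what happens when $p$ grows.

Existing answers restrict the form of $m$. Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) rely on additive or low-order decompositions. Without such structure, selection methods need the number of relevant variables to be small; see Lafferty and Wasserman (2008) and the impossibility results of Comminges and Dalalyan (2012). Methods for high-dimensional time series, such as those of Yousuf (2018) and Chi *et al.* (2021), treat serial dependence as a difficulty to be controlled.

The main finding of this paper is that serial dependence of the regressors can carry information about $\mathcal N$ that an independent sample of the same size does not contain. We establish three things.

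1. A statistic built from squared increments of the response finds all nonlinear variables of a given strength from $O(\log p)$ observations, for a large family of time-reversible regressors. It never estimates $g$, and $\mathcal N$ may have any size.
2. For Gaussian AR(1) regressors its separation rate is minimax. Over the same function class, no method is consistent when the regressors are serially independent and $p$ is a power of $n$.
3. Not all dependence helps. For classes of Gaussian VAR(1) processes closed under independent products, we give a necessary and sufficient condition. For normal autoregressive matrices it becomes a topological condition on the roots.

The closest earlier idea comes from learning theory. Bshouty *et al.* (2005) estimated noise-weighted Fourier mass of a Boolean function from correlated pairs produced by a random walk on the hypercube; see also Arpe and Mossel (2008). They used it to obtain fast algorithms for classes that are already statistically learnable from independent data. Our statistic is a continuous relative of theirs, and our question is what is statistically possible. Classifying inputs by the mean and variance of their marginal effects goes back to Morris (1991), in designed experiments. The moment identities below are those of average derivative estimation (Härdle and Stoker, 1989) and of Price (1958). To our knowledge, the minimax results and the characterization of the dynamics are new.

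Section 2 constructs the procedure, and Section 3 gives its consistency and optimality. Section 4 characterizes the dynamics. Section 5 treats computation and unknown dynamics, and Section 6 concludes. The proofs are in the Appendix.

## 2 Lagged Score Estimation and Thresholding

Let $\{\mathbf X_t\}$ be stationary with a positive density, let $m$ be continuously differentiable, and write $\partial_j=\partial/\partial x_j$. Define

$$\beta_j=E\,\partial_jm(\mathbf X_0),\qquad V_j=\mathrm{Var}\{\partial_jm(\mathbf X_0)\},\qquad \nu_{jl}=\mathrm{Cov}\{\partial_jm(\mathbf X_0),\partial_jm(\mathbf X_l)\}.$$

Every such $m$ has the form (1.1) with $\mathcal N=\{j:V_j>0\}$ and $\mathcal L=\{j:V_j=0,\ \beta_j\ne0\}$. Thus $V_j$ measures the nonlinearity of variable $j$, including all its interactions. It is hard to estimate in high dimension, but its lagged versions $\nu_{jl}$, $l\ge1$, are not.

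Let $f_l(\mathbf x,\mathbf x')$ be the density of $\mathbf W_t=(\mathbf X_t^T,\mathbf X_{t+l}^T)^T$, and put

$$\psi_{jl}=-\frac1{f_l}\frac{\partial f_l}{\partial x_j'},\qquad S_{jl}=\frac1{f_l}\frac{\partial^2f_l}{\partial x_j\,\partial x_j'}.$$

If $\mathbf W_t$ is centered Gaussian with precision matrix $\boldsymbol\Omega$, then

$$\psi_{jl}(\mathbf W_t)=(\boldsymbol\Omega\mathbf W_t)_{p+j},\qquad S_{jl}(\mathbf W_t)=(\boldsymbol\Omega\mathbf W_t)_j(\boldsymbol\Omega\mathbf W_t)_{p+j}-\Omega_{j,p+j}. \tag{2.1}$$

For independent AR(1) series, the two factors in $S_{j1}$ are proportional to the $j$th regressor pre-whitened backward and forward in time. Integration by parts (Lemma 1) gives

$$E\{(y_{t+l}-y_t)\psi_{jl}(\mathbf W_t)\}=\beta_j,\qquad E\{-\tfrac12(y_{t+l}-y_t)^2S_{jl}(\mathbf W_t)\}=\nu_{jl}+\beta_j^2. \tag{2.2}$$

The autocorrelation of the errors does not enter either identity.

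We estimate these moments by medians of means (Lugosi and Mendelson, 2019). Fix an error probability $\alpha\in(0,1)$. Let $M=\lceil\log_2(4p/\alpha)\rceil$ and $b=\lfloor n/(2M)\rfloor$, and form the blocks $I_i=\{2(i-1)b+1,\dots,(2i-1)b\}$, $i\le M$. Average each of the two products in (2.2) over $t\in I_i$, and take the median over $i$. Denote the first median by $\widehat\beta_j$, and the second median minus $\widehat\beta_j^2$ by $\widehat\nu_{jl}$. With $l=1$ and a threshold $\lambda$, set

$$\widehat{\mathcal N}=\{j:\widehat\nu_{j1}>\lambda\},\qquad \widehat{\mathcal L}=\{j\notin\widehat{\mathcal N}:|\widehat\beta_j|>\lambda\},\qquad \widehat{\mathcal O}=(\widehat{\mathcal N}\cup\widehat{\mathcal L})^c. \tag{2.3}$$

## 3 Selection Consistency and Minimax Optimality of the Resultant Estimators

Throughout, $p\ge2$, $a_n=(\log p/n)^{1/2}$, and $\|\cdot\|_r$ is the $L^r$ norm under the stationary law. The constants $K,K_1\ge1$, $R>1$ and $\bar\rho\in(0,1)$ are fixed.

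**Assumption 1.** The sequence $\{\varepsilon_t\}$ is independent of $\{\mathbf X_t\}$, and $\|\varepsilon_{t+1}-\varepsilon_t\|_4\le K$ for all $t$.

**Assumption 2.** The function $m$ is continuously differentiable, $\|m-Em\|_8\le K$, and $\partial_jm\in L^2$ for all $j$.

**Assumption 3.** The process $\{\mathbf X_t\}$ is a stationary Markov chain whose transition operator $P$ satisfies $\|Ph\|_2\le\bar\rho\|h\|_2$ whenever $Eh=0$. At the lag $l$ in use, $f_l$ is positive and twice continuously differentiable, and $\|\psi_{jl}\|_4,\|S_{jl}\|_4\le K_1$ for all $j$.

The minimax results use two further conditions.

**Assumption 4.** The process $\mathbf X_t=\mathbf A\mathbf X_{t-1}+\boldsymbol\xi_t$ is a stationary Gaussian VAR(1) with marginal law $N(0,\boldsymbol\Sigma)$, where $\Sigma_{jj}=1$ and $(\boldsymbol\Sigma^{-1})_{jj}\le K$. The standardized matrix $\mathbf B=\boldsymbol\Sigma^{-1/2}\mathbf A\boldsymbol\Sigma^{1/2}$ has operator norm at most $\bar\rho$.

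Under Assumption 4, let $\Pi_k$ be the projection onto the Hermite polynomials of total degree $k$. Fix weights $1=w_0\le w_1\le\cdots$ with $w_k\to\infty$ and $w_{k+1}\le Rw_k$, and put $|h|_w^2=\sum_{k\ge1}w_k\|\Pi_kh\|_2^2$.

**Assumption 5.** For every $j$, $|\partial_jm|_w\le1$.

**Remark 1** *Assumption 1 covers stationary errors (1.2) of any order with a fourth moment. It also allows long memory, a unit root or a trend with bounded increments. Assumption 4 implies Assumption 3 at every lag (Lemma 3), and allows strong common factors. The weights $w_k=k^s$, $k\ge1$, give Sobolev classes, and $w_k=R^k$ gives analytic classes. For $\boldsymbol\Sigma=\mathbf I$ and $w_k=k$, Assumption 5 says that each row of the Hessian of $m$ has mean square norm at most one.*

The first theorem shows that the dimension enters the estimation error only through $\log p$.

**Theorem 1** *Let Assumptions 1 to 3 hold. There is $C_0=C_0(K,K_1,\bar\rho,l,\alpha)$ such that, if $n\ge C_0\log p$, then with probability at least $1-\alpha$,*

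$$\max_{j\le p}\max\{|\widehat\beta_j-\beta_j|,\ |\widehat\nu_{jl}-\nu_{jl}|\}\le C_0a_n .$$

*On this event, with $l=1$ and $\lambda=C_0a_n$,*

$$\mathcal O\subset\widehat{\mathcal O},\qquad\{j\in\mathcal L:|\beta_j|>2\lambda\}\subset\widehat{\mathcal L},\qquad\{j:\nu_{j1}>2\lambda\}\subset\widehat{\mathcal N}\subset\mathcal N .$$

If every relevant variable exceeds its threshold, the whole partition is recovered. Any estimator fitted to the selected model then coincides with its oracle version.

We now express the guarantee in terms of $V_j$, using this value of $\lambda$. Call a data-dependent set $\widetilde{\mathcal N}$ **$\delta$-correct** if

$$\{j:V_j\ge\delta^2\}\subset\widetilde{\mathcal N}\subset\mathcal N .$$

Any number of weaker nonlinear variables may be present. Let $\mathcal M$ be the class of functions satisfying Assumptions 2 and 5. The **minimax separation** $\delta_n^*$ is the infimum of those $\delta$ for which some selector is $\delta$-correct with probability at least $1-\alpha$ for every $m\in\mathcal M$. In this definition the errors are a fixed, nondegenerate, stationary Gaussian process (1.2) satisfying Assumption 1, possibly with $q=0$. The laws of the errors and of the regressors are known to the selector.

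**Theorem 2** *Fix $\rho\in(0,\bar\rho]$, suppose that $\log p=o(n)$, and let $k_n=\min\{k\ge1:\rho^k/w_k\le a_n\}$.*

*(i) Let Assumptions 1, 2, 4 and 5 hold, with $\mathbf B$ symmetric and $\mathbf B\succeq\rho\mathbf I$. For large $n$, with probability at least $1-\alpha$, the set $\widehat{\mathcal N}$ is $\delta$-correct with $\delta^2=C/w_{k_n}$, where $C$ does not depend on $n$, $p$ or $m$.*

*(ii) If $\boldsymbol\Sigma=\mathbf I$, $\mathbf A=\rho\mathbf I$ and $p/\log^2n\to\infty$, then $\delta_n^{*2}\asymp1/w_{k_n}$. In particular, for $w_k=R^k$,*

$$\delta_n^*\asymp\Big(\frac{\log p}{n}\Big)^{\frac{\log R}{4\log(R/\rho)}}.$$

*(iii) In the setting of (ii) with $w_k=k^s$, $s>0$,*

$$\delta_n^{*2}=\{1+o(1)\}\Big\{\frac{2\log(1/\rho)}{\log(n/\log p)}\Big\}^{s}.$$

*The set $\widehat{\mathcal N}$ attains this value throughout the setting of (i).*

Thus $p$ may be nearly exponential in $n$. The next theorem shows that this is due to the serial correlation, and determines how much of it is needed.

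**Theorem 3** *Let Assumption 4 hold with $\boldsymbol\Sigma=\mathbf I$ and $\mathbf A=\rho_n\mathbf I$, where $0\le\rho_n\le\bar\rho$, and suppose that $\log p\asymp\log n$.*

*(i) We have $\delta_n^*\to0$ if and only if $\log(1/\rho_n)=o(\log n)$. For $\rho_n=0$, $\delta_n^*$ is bounded away from zero.*

*(ii) Let $\rho_n=0$. There is a constant $C$ such that, for large $n$, no selector recovers $\mathcal N$ with probability $1-\alpha$ uniformly over those $m\in\mathcal M$ with $\min_{j\in\mathcal N}V_j\ge\exp(-C\sqrt{\log n})$.*

Part (ii) shows that the contrast remains when weak variables are excluded. Over an analytic class, exact recovery at polynomially small signal strengths is possible for every fixed $\rho>0$ and impossible for $\rho=0$. All our lower bounds also hold for ordinary variable selection, in which $\widetilde{\mathcal N}\subset\mathcal N$ is relaxed to $\widetilde{\mathcal N}\cap\mathcal O=\emptyset$.

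The effect is not confined to Gaussian regressors or to linear dynamics.

**Theorem 4** *Let $\mathbf X_t$ be the stationary solution, at integer times, of*

$$d\mathbf X_u=-\tau\nabla U(\mathbf X_u)\,du+\sqrt{2\tau}\,d\boldsymbol\xi_u,$$

*where $\boldsymbol\xi$ is a Brownian motion, $\tau>0$ is fixed, and $U$ is smooth with $K^{-1}\mathbf I\preceq\nabla^2U\preceq K\mathbf I$. Let Assumptions 1 and 2 hold, with $m$ twice continuously differentiable and $\sum_iE(\partial_i\partial_jm)^2\le1$ for all $j$. If $\log p=o(n)$, then with probability at least $1-\alpha$ the set $\widehat{\mathcal N}$ is $\delta$-correct with*

$$\delta^2=\frac{\{2+o(1)\}\tau}{\log(n/\log p)}.$$

The constant 2 cannot be lowered over this family, by Theorem 2(iii) with $s=1$ and $\rho=e^{-\tau}$.

## 4 Characterization of the Regressor Dynamics

The regressors in Theorems 2 and 4 are time reversible. For other dynamics $\nu_{j1}$ can vanish although $V_j$ is large, and other lags or entirely different statistics might succeed. We now settle this for Gaussian VAR(1) processes.

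Let $\mathcal D$ be a class of processes, of varying dimension, that satisfy Assumption 4. Suppose that it is *closed under products*: placing two independent members side by side gives a member. Say that $\mathcal D$ **removes the curse** if for each $\delta>0$ there is $C_\delta$ such that every member has $\delta_n^*\le\delta$ whenever $n\ge C_\delta\log p$.

**Theorem 5** *A class $\mathcal D$ closed under products removes the curse if and only if, for every $\delta>0$,*

$$\inf\ \sum_{l\ge1}\mathrm{Cov}^2\{h(\mathbf X_0),h(\mathbf X_l)\}>0, \tag{4.1}$$

*where the infimum is over all members of $\mathcal D$ and all $h$ with $|h|_w\le1$ and $\mathrm{Var}\,h\ge\delta^2$. In that case it is enough to threshold a finite combination $\sum_{l\le H}c_l\widehat\nu_{jl}$, and this works for all errors satisfying Assumption 1.*

The only obstruction is therefore a smooth function of the regressors that is arbitrarily close to white noise.

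Condition (4.1) can be evaluated when $\mathbf B$ is normal, that is, $\mathbf B\mathbf B^T=\mathbf B^T\mathbf B$. Let $\Lambda$ be a nonempty compact subset of $\{z\in\mathbb C:|z|\le\bar\rho\}$ that is closed under conjugation. Let $\mathcal D(\Lambda)$ consist of the processes in Assumption 4 for which $\mathbf B$ is normal and its eigenvalues, which we call roots, lie in $\Lambda$. Write $\Lambda^k=\{z_1\cdots z_k:z_i\in\Lambda\}$. We say that the products of $\Lambda$ **enclose the origin** if, for some $k$, every path from $0$ to infinity meets $\Lambda^1\cup\cdots\cup\Lambda^k$. This includes the case $0\in\Lambda$.

**Theorem 6** *(i) If the products of $\Lambda$ do not enclose the origin, then $\mathcal D(\Lambda)$ removes the curse.*

*(ii) If they do, then for each $a>0$ there is $\delta>0$ with the following property. For every large even $p$, some $p$-dimensional member of $\mathcal D(\Lambda)$ with $\boldsymbol\Sigma=\mathbf I$ has $\delta_n^*\ge\delta$ for all $n\le p^a$.*

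There is no intermediate case, and the criterion does not depend on the smoothness weights. Part (i) applies when $\Lambda\subset\mathbb R\setminus\{0\}$, which is the time-reversible case. It also applies when $\Lambda$ avoids zero and lies on finitely many rays from the origin, as for regressors that share finitely many seasonal frequencies. Part (ii) applies to serially independent regressors, where $\Lambda=\{0\}$. It also applies when $\Lambda$ contains an arc, however short, of a circle centered at the origin, since some $\Lambda^k$ then contains a full circle. Strong persistence alone is therefore not enough.

## 5 Computational Algorithm and Unknown Dynamics

Once the scores have been evaluated, (2.3) takes $O(np)$ operations. It involves no bandwidth and no search over subsets.

For Gaussian regressors with unknown parameters we take $l=1$ and proceed in three steps. Here $|\cdot|_r$ denotes the $\ell_r$ norm of a vector and $\mathbf e_j$ the $j$th unit vector.

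1. From the first third of the sample, compute the average $\widehat{\boldsymbol\Gamma}$ of $\mathbf W_t\mathbf W_t^T$.
2. Following Cai, Liu and Luo (2011), estimate row $j$ of $\boldsymbol\Omega$ by minimizing $|\boldsymbol\omega|_1$ subject to $|\widehat{\boldsymbol\Gamma}\boldsymbol\omega-\mathbf e_j|_\infty\le C_1a_n$.
3. Insert these rows in (2.1), and apply Section 2 to the last third of the sample.

**Theorem 7** *Let Assumptions 1, 2 and 4 hold. Suppose that the eigenvalues of $\boldsymbol\Sigma$ lie in $[K^{-1},K]$ and that each row of $\boldsymbol\Omega$ has at most $s_0$ nonzero entries. There are positive $c$, $C_0$ and $C_1$, depending only on $K$, $\bar\rho$ and $\alpha$, such that if $s_0a_n\le c$, the conclusions of Theorem 1 for $l=1$ hold for this algorithm with $\sqrt{s_0}\,a_n$ in place of $a_n$.*

When $s_0$ is bounded, the rate and the exact constant of Theorem 2 are therefore attained without knowing $\mathbf A$ or $\boldsymbol\Sigma$.

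## 6 Concluding Remarks

The structure of a high-dimensional partially linear model can be identified without additivity or sparsity, provided that the regressors have suitable serial dependence. We have found the optimal separation for Gaussian AR(1) regressors, and have characterized the product-closed classes of Gaussian VAR(1) dynamics for which a logarithmic sample suffices.

The results require exogenous regressors whose law is known or can be estimated. They move the modeling effort from the regression function to the regressors. It remains open what can be done when past errors affect future regressors. It also remains open what the exact rates are for complex roots, and for roots that approach the unit circle.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $p$ or $m$.

### A.1 The estimation error

**Lemma 1** *Under Assumptions 1 to 3, both identities in (2.2) hold conditionally on the errors.*

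*Proof.* Fix $e=\varepsilon_{t+l}-\varepsilon_t$ and put $D=m(\mathbf x')-m(\mathbf x)+e$. Write $f=f_l$, and let $\partial,\partial'$ be the derivatives in $x_j,x_j'$. If a $C^1$ function and one of its partial derivatives are both integrable, that derivative integrates to zero. Apply this to $Df$ with $\partial'$, to $D^2\partial'f$ with $\partial$, and to $(\partial D^2)f$ with $\partial'$. All terms are integrable by Hölder's inequality, because $D\in L^8$, $\partial_jm\in L^2$ and the scores are in $L^4$. We obtain $-\int D\,\partial'f=\beta_j$ and

$$\int D^2\,\partial\partial'f=-\int(\partial D^2)\,\partial'f=\int(\partial'\partial D^2)f=-2E\{\partial_jm(\mathbf X_0)\,\partial_jm(\mathbf X_l)\}.\qquad\square$$

The next lemma adapts the standard operator argument for walks on expanders (Hoory, Linial and Wigderson, 2006).

**Lemma 2** *Under Assumption 3, let the events $F_1,\dots,F_r$ depend on the chain over successive time intervals at distance at least $u\ge1$ from one another. If $\Pr(F_i)\le\pi_0$ for all $i$, then $\Pr(\bigcap_iF_i)\le(\sqrt{\pi_0}+\bar\rho^{\,u})^r$.*

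*Proof.* Let $[s_i,t_i]$ be the $i$th interval and define $T_ih(\mathbf x)=E\{1_{F_i}h(\mathbf X_{t_i})\mid\mathbf X_{s_i}=\mathbf x\}$. This is a contraction on $L^2$, and $\|T_i1\|_2\le\sqrt{\pi_0}$. Splitting $h$ into its mean and its centered part gives $\|T_iP^v\|\le\sqrt{\pi_0}+\bar\rho^{\,u}$ for $v\ge u$. By the Markov property, the probability equals $\langle1,T_1P^{s_2-t_1}T_2\cdots T_rP^u1\rangle$. $\square$

**Proof of Theorem 1.** Put $e_t=\varepsilon_{t+l}-\varepsilon_t$, so that $\|e_t\|_4\le lK$. Call a block *regular* if the average of $e_t^4$ over it is at most $8(lK)^4/\alpha$. By Markov's inequality, with probability at least $1-\alpha/2$ there are at most $M/4$ irregular blocks. Condition on an error sequence with this property.

Let $Z_t$ be either product in (2.2). Its mean is given by Lemma 1, and $\|Z_t\|_2\le C(1+e_t^2)$ by Hölder's inequality. The Markov property gives

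$$|\mathrm{Cov}(Z_t,Z_s)|\le\bar\rho^{\,(|t-s|-l)_+}\|Z_t\|_2\|Z_s\|_2 .$$

The average over a regular block therefore has variance at most $C/b\le Ca_n^2$. By Chebyshev's inequality, for a large constant $C'$, it deviates from its mean by more than $C'a_n$ with probability at most $2^{-18}$.

The median can deviate by more than $C'a_n$ only if at least $M/4$ regular blocks do. For large $C_0$, the condition $n\ge C_0\log p$ ensures $b>l$ and $\bar\rho^{\,b-l}\le2^{-9}$. Lemma 2 and a union bound over sets of blocks bound this probability by $2^M(2^{-8})^{M/4}=2^{-M}$. The total over the $2p$ medians is at most $\alpha/2$.

Finally, $|\beta_j|\le2KK_1$ by the identity of Lemma 1 with $e=0$. Hence $|\widehat\beta_j^2-\beta_j^2|\le Ca_n$, and the error bound follows. The inclusions hold because $\nu_{j1}=0$ for $j\notin\mathcal N$. $\square$

**Lemma 3** *Assumption 4 implies Assumption 3 for all $l\ge1$, with $K_1$ depending only on $K$ and $\bar\rho$. Moreover, for $h\in L^2$:*

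*(a) If $\mathbf B$ is normal with roots in $\Lambda$, there are positive measures $\mu_k$ on $\Lambda^k$, of mass $\|\Pi_kh\|_2^2$, such that $\mathrm{Cov}\{h(\mathbf X_0),h(\mathbf X_l)\}=\sum_{k\ge1}\int z^l\,d\mu_k$ for all $l\ge1$.*

*(b) If $\mathbf B$ is symmetric, $\mathbf B\succeq\rho\mathbf I$ with $\rho>0$, and $|h|_w\le1$, then for every $k\ge1$,*

$$\mathrm{Var}\,h\le\rho^{-k}\,\mathrm{Cov}\{h(\mathbf X_0),h(\mathbf X_1)\}+1/w_{k+1}.$$

*Proof.* Put $\phi_{\mathbf v}(\mathbf x)=\exp(\mathbf v^T\boldsymbol\Sigma^{-1/2}\mathbf x-|\mathbf v|_2^2/2)$. Direct calculation gives $P\phi_{\mathbf v}=\phi_{\mathbf B^T\mathbf v}$. Expanding in $\mathbf v$ shows that $P$ preserves the range of $\Pi_k$ and acts there as $(\mathbf B^T)^{\otimes k}$ on symmetric tensors (Janson, 1997, Chapter 4). This gives the contraction bound, and (a) follows from the spectral theorem.

In case (b), the covariance is at least $\sum_{i\ge1}\rho^i\|\Pi_ih\|_2^2$. This controls the degrees up to $k$, and $|h|_w\le1$ controls the rest.

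Lastly, $\boldsymbol\Omega\preceq(1-\bar\rho)^{-1}\mathrm{diag}(\boldsymbol\Sigma^{-1},\boldsymbol\Sigma^{-1})$. So $(\boldsymbol\Omega\mathbf W_t)_i$ is Gaussian with variance $\Omega_{ii}\le K/(1-\bar\rho)$, and (2.1) gives the bounds on the scores. $\square$

### A.2 A family of least favorable functions

We use Gaussian priors, as in Ingster and Suslina (2003), arranged so that the conditional law of a single response does not reveal the nonlinear variable.

Under Assumption 4, let $\mathcal J$ be a set of candidate coordinates. Take a second group of coordinates that is independent of the candidates under $N(0,\boldsymbol\Sigma)$. Let $G$ be a finite linear combination, with independent $N(0,1)$ coefficients, of mean-zero polynomials in the second group. Let $\mathcal K(\mathbf x,\mathbf x')=E\{G(\mathbf x)G(\mathbf x')\}$ be its kernel, and put

$$T=\sum_{1\le t\ne s\le n}E\,\mathcal K(\mathbf X_t,\mathbf X_s)^2 .$$

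Independently draw $J$ uniformly from $\mathcal J$ and two copies $G_1,G_2$ of $G$. Set

$$m(\mathbf x)=m_0(\mathbf x)+\theta\{G_1(\mathbf x)\cos x_J+G_2(\mathbf x)\sin x_J\}. \tag{A.1}$$

The function $m_0$ is nonrandom and does not involve the candidates. It is zero except in the proof of Theorem 3(ii).

**Lemma 4** *There is $c_0>0$, depending only on $\alpha$ and the Gaussian error law, with the following property. Suppose that a class $\mathcal M'$ satisfies $\Pr(m\in\mathcal M',\,V_J\ge\delta^2)\ge1/2$, and that $1+\theta^4T\le c_0\log|\mathcal J|$. Then no selector is $\delta$-correct with probability at least $1-\alpha$ throughout $\mathcal M'$.*

*Proof.* All candidates other than $J$ are irrelevant. Such a selector would therefore identify $J$ with probability at least $(1-\alpha)/2$.

Given the regressors and $J=j$, the vector $\{y_t-m_0(\mathbf X_t)\}$ is centered Gaussian. Its covariance matrix $\mathbf C_j$ has entries

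$$\mathrm{Cov}(\varepsilon_t,\varepsilon_s)+\theta^2\cos(x_{tj}-x_{sj})\,\mathcal K(\mathbf X_t,\mathbf X_s).$$

Let $\mathbf C_*$ be the same matrix with the cosine replaced by one. Both matrices dominate $c\mathbf I$, because the spectral density of (1.2) is bounded below. Their difference $\boldsymbol\Delta$ has zero diagonal, so $E\|\boldsymbol\Delta\|_F^2\le4\theta^4T$. The sum of the two Kullback–Leibler divergences between $N(0,\mathbf C_j)$ and $N(0,\mathbf C_*)$ is

$$\tfrac12\mathrm{tr}(\mathbf C_*^{-1}\boldsymbol\Delta\,\mathbf C_j^{-1}\boldsymbol\Delta)\le\|\boldsymbol\Delta\|_F^2/(2c^2).$$

As $\mathbf C_*$ does not depend on $j$, the mutual information between $J$ and the data is at most $C\theta^4T$. By Fano's inequality, $J$ is identified with probability at most $(\log2+C\theta^4T)/\log|\mathcal J|$. This is less than $(1-\alpha)/2$ for small $c_0$. $\square$

To check that $m\in\mathcal M$, we use the expansion $e^{ix}=e^{-1/2}\sum_ri^rH_r(x)/\sqrt{r!}$ in orthonormal Hermite polynomials. The cosine contains the even degrees and the sine the odd degrees. Let $N$ be Poisson with mean one. For functions $h_1,h_2$ of the second group, orthogonality gives

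$$|h_1\cos x_J+h_2\sin x_J|_w^2\le E_N\max_{i=1,2}\sum_{k\ge0}w_{k+N}\|\Pi_kh_i\|_2^2 . \tag{A.2}$$

Note that $w_{k+N}\le R^Nw_k$ and $ER^N=e^{R-1}$. Orthogonality and the Gaussian eighth moment also give

$$V_J\ge\theta^2\min_{i=1,2}\|G_i\|_2^2,\qquad E\|m-m_0\|_8^8=105\,\theta^8E\,\mathcal K(\mathbf X_0,\mathbf X_0)^4 . \tag{A.3}$$

**Lemma 5** *Let $\boldsymbol\Sigma=\mathbf I$ and $m_0=0$, and let $G$ be multilinear of degree at most $k$. Suppose that, along a sequence of such constructions and for independent $\mathbf X,\mathbf X'\sim N(0,\mathbf I)$,*

$$E\mathcal K(\mathbf X,\mathbf X)=1,\qquad E\mathcal K(\mathbf X,\mathbf X)^4\le2,\qquad E\mathcal K(\mathbf X,\mathbf X')^2\to0 .$$

*Then $V_J\ge\{1-o_p(1)\}\theta^2$ and $\max_j|\partial_jm|_w^2\le\{1+o_p(1)\}\theta^2Ew_{k+N}$. If also $\theta\le1/3$ and $\theta^2Ew_{k+N}\le1-\kappa$ for a fixed $\kappa>0$, then eventually*

$$\Pr\{m\in\mathcal M,\ V_J\ge(1-\kappa)\theta^2\}\ge1/2 .$$

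*Proof.* The variable $\|G\|_2^2$ has mean one and variance $2E\mathcal K(\mathbf X,\mathbf X')^2\to0$. Multilinearity gives $\|\partial_jG\|_2\le\|G\|_2$ for every $j$. The first two claims now follow from (A.2) and (A.3). The function $m$ has mean zero, and $\Pr(\|m\|_8>1)\le210\,\theta^8<0.04$, which gives the last claim. $\square$

The following kernels will be used repeatedly. A *complex series with root $z$* is the stationary process $u_t=zu_{t-1}+(1-|z|^2)^{1/2}\xi_t$, with standard complex Gaussian $\xi_t$. The real pair $\sqrt2(\mathrm{Re}\,u_t,\mathrm{Im}\,u_t)$ satisfies Assumption 4 with $\boldsymbol\Sigma=\mathbf I$ and a normal matrix with roots $z,\bar z$. For real $z$ it is a pair of independent AR(1) series.

Given $z_1,\dots,z_k$, let $\mathbf u_i\in\mathbb C^d$ consist of $d$ complex series with root $z_i$, all series being independent. This uses $2kd$ real coordinates. Define

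$$\mathcal K_{z_1,\dots,z_k}(\mathbf x,\mathbf x')=\mathrm{Re}\prod_{i=1}^k\Big(\frac1d\sum_{r=1}^d\bar u_{ir}u'_{ir}\Big). \tag{A.4}$$

This is the kernel of the Gaussian combination of the real and imaginary parts of the monomials $d^{-k/2}u_{1r_1}\cdots u_{kr_k}$. These are multilinear of degree $k$ and have mean zero.

At $(\mathbf X_0,\mathbf X_l)$ the factors in (A.4) are independent, with means $z_i^l$ and variances $1/d$. For independent arguments the means are zero and the variances are again $1/d$. On the diagonal each factor is a Gamma$(d)$ variable divided by $d$. Hence the diagonal value has mean one and fourth moment at most $e^{6k/d}$, and Lemma 5 applies whenever $k/d\to0$.

For $\boldsymbol\Sigma=\mathbf I$ and $\mathbf A=\rho\mathbf I$, take all $z_i=\rho$ and $d=\lfloor p/(4k)\rfloor$. At least $p/2$ coordinates remain as candidates. Then $E\mathcal K(\mathbf X_0,\mathbf X_l)^2\le(\rho^{2l}+1/d)^k$. For $u,v\ge0$ we have $(u+v)^k\le e\{u^k+(kv)^k\}$, as is seen by comparing $u$ with $kv$. Therefore, for $p\ge4k$,

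$$T\le C\{n\rho^{2k}+n^2(8k^2/p)^k\}. \tag{A.5}$$

### A.3 Minimax separation

**Proof of Theorem 2.** (i) On the event of Theorem 1, a variable outside $\widehat{\mathcal N}$ has $\nu_{j1}\le2C_0a_n$. By Lemma 3(b), it satisfies

$$V_j\le2C_0a_n\rho^{-k}+1/w_{k+1}\qquad\text{for all }k\ge1. \tag{A.6}$$

Since $1\le w_k\le R^k$, we have $k_n\asymp\log(1/a_n)\to\infty$. For $k=k_n-1$, the definition of $k_n$ gives $a_n\rho^{-k}<1/w_k\le R/w_{k_n}$. This proves (i).

(ii) Use (A.4) with any $k\asymp\log(1/a_n)$. Then $k\le C\log n$, so $k^2/p\to0$ and $k/d\to0$. The second term of (A.5) tends to zero. Indeed, if $\log p\le\sqrt n$ then $k\ge c\log n$, and otherwise $n^2k^2/p\to0$.

Now take $k=k_n$ and $\theta^2=c_1/w_k$. Then

$$\theta^4T\le Cc_1^2na_n^2+o(1)=Cc_1^2\log p+o(1),\qquad\theta^2Ew_{k+N}\le c_1e^{R-1}.$$

For small $c_1$, Lemmas 4 and 5 give $\delta_n^{*2}\ge\theta^2/2$. For $w_k=R^k$ we have $k_n=\log(1/a_n)/\log(R/\rho)+O(1)$, which gives the displayed rate.

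(iii) Let $k^*=\log(1/a_n)/\log(1/\rho)$. The claim is that $\delta_n^{*2}\sim(k^*)^{-s}$. Fix $\kappa\in(0,1/2)$. With $k=\lfloor(1-\kappa)k^*\rfloor$, the right side of (A.6) is at most $2C_0a_n^\kappa+\{(1-\kappa)k^*\}^{-s}$, and $a_n^\kappa=o\{(k^*)^{-s}\}$.

For the lower bound take $k=\lceil k^*\rceil$ and $\theta^2=(1-2\kappa)k^{-s}$. Then $n\rho^{2k}\le\log p$ and $\theta\to0$, so $\theta^4T=o(\log p)$. Also $E(k+N)^s/k^s\to1$. Lemmas 4 and 5 give $\delta_n^{*2}\ge(1-\kappa)\theta^2$ for large $n$. Let $\kappa\to0$. $\square$

**Proof of Theorem 3.** (i) The constant $C_0$ does not depend on $\rho_n$. If $\rho_n=n^{-o(1)}$, then $a_n\rho_n^{-k}\to0$ for each fixed $k$, and (A.6) gives $\delta_n^*\to0$.

Otherwise there are $c>0$ and a subsequence along which $\rho_n\le n^{-c}$ and $p\ge n^c$. When $\rho_n=0$ this holds for all large $n$. Fix an integer $k>2/c$. Then $T\to0$ by (A.5). Lemmas 4 and 5, with a small constant $\theta$, give $\delta_n^{*2}\ge\theta^2/2$ along the subsequence.

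(ii) Use (A.4) with all $z_i=0$, $k=\lceil\sqrt{\log n}\rceil$ and $d=\lceil e^{2k}\rceil$. Then $2kd\le p/2$ eventually, and $T\le n^2d^{-k}\le1$. Take $\theta^2=e^{-C_2k}$, with $C_2$ so large that $\theta^2R^k\to0$ and $\theta^2kd\to0$. Let $m_0=\theta\sum_i(x_i^2-1)/2$, where the sum is over the $2kd$ coordinates used by $G$.

Rosenthal's inequality gives $\|m_0\|_8\le C\theta\sqrt{kd}\to0$, and $|\partial_im_0|_w^2=w_1\theta^2\to0$. Together with (A.3) and Lemma 5, this shows that $m\in\mathcal M$ and $V_J\ge\theta^2/2$ with probability tending to one. For a coordinate $i$ used by $G$, the derivative $\partial_im$ is $\theta x_i$ plus a function not involving $x_i$, so $V_i\ge\theta^2$. Thus every nonlinear variable has $V_j\ge\theta^2/2$. Apply Lemma 4 to the subclass of $\mathcal M$ with this property. $\square$

**Proof of Theorem 4.** We use standard facts about this diffusion (Bakry, Gentil and Ledoux, 2014). It is reversible, with invariant density proportional to $e^{-U}$ and smooth positive transition densities. Its transition operator is $P=e^{-\tau\mathcal A}$, where $\mathcal A$ is self-adjoint, has quadratic form $E|\nabla h|_2^2$, and has spectral gap at least $1/K$. Hence the contraction bound in Assumption 3 holds with $\bar\rho=e^{-\tau/K}$.

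We next bound the scores. Let $r(\mathbf v,\mathbf x)$ be the density of a transition from $\mathbf v$ to $\mathbf x$ in time $1/2$, and put $\sigma_j(\mathbf v,\mathbf x)=\partial_{x_j}\log r(\mathbf v,\mathbf x)$. Given $\mathbf X_{1/2}$, the vectors $\mathbf X_0$ and $\mathbf X_1$ are independent with density $r(\mathbf X_{1/2},\cdot)$. Integrating by parts against smooth compactly supported functions gives

$$\psi_{j1}=-E\{\sigma_j(\mathbf X_{1/2},\mathbf X_1)\mid\mathbf X_0,\mathbf X_1\},\qquad S_{j1}=E\{\sigma_j(\mathbf X_{1/2},\mathbf X_0)\,\sigma_j(\mathbf X_{1/2},\mathbf X_1)\mid\mathbf X_0,\mathbf X_1\},$$

provided that $\sigma_j\in L^8$. It is therefore enough to show $\|\sigma_j\|_8\le C$.

By reversibility, $\sigma_j(\mathbf v,\mathbf x)=-\partial_jU(\mathbf x)+\partial_{x_j}\log r(\mathbf x,\mathbf v)$. For the first term, $E(\partial_jU)^8=7E\{(\partial_jU)^6\partial_j^2U\}$, so $\|\partial_jU\|_8^2\le7K$. For the second, the Bismut formula (Elworthy and Li, 1994) gives

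$$\partial_{x_j}\log r(\mathbf x,\mathbf v)=E\Big\{\sqrt{2/\tau}\int_0^{1/2}(\mathbf D_u\mathbf e_j)^Td\boldsymbol\xi_u\ \Big|\ \mathbf X_0=\mathbf x,\ \mathbf X_{1/2}=\mathbf v\Big\},$$

where $\mathbf D_u$ is the derivative of $\mathbf X_u$ with respect to its starting point. Convexity of $U$ gives $\|\mathbf D_u\|\le1$. The scaled stochastic integral thus has quadratic variation at most $1/\tau$, and so has a bounded eighth moment. Assumption 3 follows.

Finally, for $j\in\mathcal N$, apply Jensen's inequality to the normalized spectral measure of $\partial_jm-\beta_j$ with respect to $\mathcal A$. This gives $\nu_{j1}\ge V_je^{-\tau/V_j}$. The right side increases with $V_j$. For fixed $\kappa>0$ it eventually exceeds $2C_0a_n$ at $V_j=(1+\kappa)\tau/\log(1/a_n)$. Theorem 1 completes the proof. $\square$

### A.4 The characterization

**Proof of Theorem 5.** *Sufficiency.* Let $\mathcal R\subset\ell_2$ be the set of autocovariance sequences $\mathbf r=(r_l)_{l\ge1}$ appearing in (4.1). If it is empty, the empty selector is $\delta$-correct. Otherwise $\mathcal R$ is convex. Indeed, if $h_1$ and $h_2$ are admissible for two members of $\mathcal D$, then $\sqrt u\,h_1+\sqrt{1-u}\,h_2$ is admissible for their product, and its autocovariances are the corresponding convex combination.

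Let $\mathbf c$ be the point of least norm in the closure of $\mathcal R$. By (4.1), $\mathbf c\ne0$, and $\langle\mathbf c,\mathbf r\rangle\ge|\mathbf c|_2^2$ on $\mathcal R$. Since $|r_l|\le\bar\rho^{\,l}$, there is $H$ with $\sum_{l\le H}c_lr_l\ge|\mathbf c|_2^2/2$ on $\mathcal R$. Select $j$ when

$$\sum_{l\le H}c_l\widehat\nu_{jl}>|\mathbf c|_2^2/4 .$$

The population value of the left side is zero for $j\notin\mathcal N$, and at least $|\mathbf c|_2^2/2$ when $V_j\ge\delta^2$. Apply Theorem 1 at each lag with error probability $\alpha/H$. The selector is $\delta$-correct with probability at least $1-\alpha$ once $n\ge C_\delta\log p$.

*Necessity.* Suppose that (4.1) fails at some $\delta$, and let $\kappa>0$. Take an admissible function whose sum in (4.1) is below $\kappa/2$, center it, and truncate its Hermite expansion at a high degree. Since $|r_l|\le\bar\rho^{\,l}$, the sum changes by an arbitrarily small amount. We obtain a member of $\mathcal D$, of dimension $p_0$ say, and a mean-zero polynomial $h$ with

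$$|h|_w\le1,\qquad\delta/2\le\|h\|_2\le1,\qquad\sum_{l\ge1}r_l^2\le\kappa .$$

Form the product of $2d$ independent copies of this member, so that $p=2dp_0$. Let $G=d^{-1/2}\sum_{i\le d}\zeta_ih(\mathbf x^{(i)})$, with independent standard normal $\zeta_i$. Let $\mathcal J$ contain one coordinate from each of the other $d$ copies. Put $\theta^2=e^{1-R}/9$, and let $d\to\infty$ with $h$ fixed.

In probability, $\|G\|_2\to\|h\|_2$ and $|G|_w\to|h|_w$. Each partial derivative of $G$ is one of finitely many fixed polynomials times $d^{-1/2}\zeta_i$, and $d^{-1/2}\max_i|\zeta_i|\to0$. Also $E\mathcal K(\mathbf X_0,\mathbf X_0)^4\to\|h\|_2^8\le1$. By (A.2) and (A.3), eventually

$$\Pr\{m\in\mathcal M,\ V_J\ge(\theta\delta/4)^2\}\ge1/2 .$$

Moreover, $E\mathcal K(\mathbf X_0,\mathbf X_l)^2\le r_l^2+\|h\|_4^4/d$, so $T\le2\kappa n+n^2\|h\|_4^4/d$. For any constant $C_*$ and $n=\lceil C_*\log p\rceil$, it follows that $\limsup T/\log d\le2\kappa C_*$. If $\kappa$ is small relative to $1/C_*$, Lemma 4 gives $\delta_n^*\ge\theta\delta/4$. This bound does not depend on $C_*$, so $\mathcal D$ does not remove the curse. $\square$

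**Proof of Theorem 6.** (i) The set $\Lambda^\infty=\{0\}\cup\bigcup_k\Lambda^k$ is compact. Let $F$ be its union with the bounded components of its complement. Then $F$ is compact with connected complement, and $\partial F\subset\Lambda^\infty$. If $0$ were interior to $F$, then $\partial F$ would be bounded away from $0$ and hence contained in finitely many $\Lambda^k$. It would also meet every path from $0$ to infinity, contrary to the hypothesis. So $0\in\partial F$.

The Walsh–Lebesgue theorem (Gamelin, 1969, Chapter II) states that, for a compact plane set with connected complement, every continuous real function on its boundary is a uniform limit of real parts of polynomials. Apply it to $|z|$ with accuracy $\kappa/2$, and subtract the constant term. Since $0\in\partial F$, we obtain $Q(z)=\sum_{l=1}^Hc_lz^l$ with $|z|-\mathrm{Re}\,Q(z)\le\kappa$ on $\partial F$. The left side is subharmonic, so the inequality holds on all of $F$.

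Let $\rho=\min_\Lambda|z|$, which is positive by hypothesis. Given $\delta$, choose $k$ with $1/w_{k+1}\le\delta^2/2$, and take $\kappa=\rho^k\delta^2/4$. For $h$ as in (4.1), with autocovariances $r_l$, Lemma 3(a) gives

$$\sum_{l\le H}(\mathrm{Re}\,c_l)\,r_l=\sum_{i\ge1}\int\mathrm{Re}\,Q\,d\mu_i\ \ge\ \sum_{i\ge1}\rho^i\|\Pi_ih\|_2^2-\kappa\ \ge\ \rho^k\delta^2/4 .$$

The Cauchy–Schwarz inequality gives (4.1). As $\mathcal D(\Lambda)$ is closed under products, Theorem 5 applies.

(ii) Let $F_0=\Lambda^1\cup\cdots\cup\Lambda^{k_0}$ meet every path from $0$ to infinity. By the maximum principle, $|Q(0)|\le\max_{F_0}|Q|$ for every polynomial $Q$. By the Hahn–Banach and Riesz theorems, evaluation at $0$ is represented by a measure on $F_0$ with norm one and total mass one. This is a probability measure, and its moments $\int z^l$, $l\ge1$, all vanish.

Let $H=\lceil\log p/\log(1/\bar\rho)\rceil$. By Carathéodory's theorem, there are at most $2H+1$ points $v_i\in F_0$ and probabilities $\pi_i$ such that $\sum_i\pi_iv_i^l=0$ for $1\le l\le H$. For $l>H$ this sum has modulus at most $\bar\rho^H\le1/p$.

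Write each $v_i$ as a product of at most $k_0$ points of $\Lambda$. Let $\mathcal K_i$ be the corresponding kernel (A.4), on its own group of coordinates, and put $\mathcal K_\circ=\sum_i\pi_i\mathcal K_i$. At lag $l\ge1$, this kernel has mean $\mathrm{Re}\sum_i\pi_iv_i^l$ and variance at most $(1+1/d)^{k_0}-1$. Hence, for $d\le p$,

$$E\mathcal K_\circ(\mathbf X_0,\mathbf X_l)^2\le C/d\qquad\text{for all }l\ge1,$$

and the same bound holds for independent arguments.

Fix an integer $L>2a$. Let $\mathcal K$ be the product of $L$ copies of $\mathcal K_\circ$ on independent groups of coordinates, with $d=\lfloor p/\{4Lk_0(2H+1)\}\rfloor\asymp p/\log p$. This uses at most $p/2$ coordinates. Fill the remaining ones with independent complex series having any root in $\Lambda$, and take them as candidates. The resulting process belongs to $\mathcal D(\Lambda)$.

The kernel $\mathcal K$ belongs to a multilinear $G$ of degree at most $Lk_0$. Its diagonal value has mean one and fourth moment at most $e^{6Lk_0/d}$. For $n\le p^a$ we have $T\le p^{2a}(C/d)^L\to0$. Lemmas 4 and 5, with $\theta^2=e^{1-R}/(9w_{Lk_0})$, give $\delta_n^{*2}\ge\theta^2/2$. $\square$

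### A.5 Estimated scores

**Proof of Theorem 7.** For small $c$, the condition $s_0a_n\le c$ makes $n/\log p$ as large as is needed below. Let $\boldsymbol\Gamma=\boldsymbol\Omega^{-1}$, whose eigenvalues lie in $[(1-\bar\rho)/K,\,2K]$, and let $\boldsymbol\omega_j$ be the rows of $\boldsymbol\Omega$.

The covariance matrix of the stacked vectors $\mathbf W_t$ has bounded operator norm. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) therefore gives, for unit vectors $\mathbf u,\mathbf v$ and $0<x\le1$,

$$\Pr\{|\mathbf u^T(\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma)\mathbf v|>x\}\le2e^{-c'nx^2}.$$

For large $C_1$, with probability at least $1-\alpha/4$, all entries of $\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma$ and of $(\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma)\boldsymbol\Omega$ are thus at most $C_1a_n$ in absolute value.

On this event $\boldsymbol\omega_j$ is feasible in Step 2. Hence $\boldsymbol\Delta=\widehat{\boldsymbol\omega}_j-\boldsymbol\omega_j$ satisfies $|\boldsymbol\Delta|_1\le2\sqrt{s_0}|\boldsymbol\Delta|_2$ and

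$$\boldsymbol\Delta^T\boldsymbol\Gamma\boldsymbol\Delta\le2C_1a_n|\boldsymbol\Delta|_1+C_1a_n|\boldsymbol\Delta|_1^2 .$$

For small $c$ this gives $|\boldsymbol\Delta|_2\le C\sqrt{s_0}\,a_n$. By (2.1), the estimated scores, regarded as fixed functions, are within $C\sqrt{s_0}\,a_n$ of the true scores in $L^4$.

The first and last thirds of the sample are $u\ge n/4$ steps apart. By the Markov property, the mutual information between their regressors is

$$-\tfrac12\log\det\{\mathbf I-\mathbf B^u(\mathbf B^u)^T\}\le Cp\bar\rho^{\,2u}.$$

By Pinsker's inequality, we may treat the two sets of regressors as independent at a cost of $\alpha/4$ in probability.

Condition on the regressors in the first third, and repeat the proof of Theorem 1 with error probability $\alpha/2$. The variance bounds keep the same order. The conditional mean of $Z_t$ changes by at most $C(1+e_t^2)\sqrt{s_0}\,a_n$, so the mean of a regular block changes by at most $C\sqrt{s_0}\,a_n$. The conclusions follow. $\square$
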